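# ON THE BEST ERROR BOUND FOR BLOCK-ITERATIVE PROJECTIONS ONTO HALF-SPACES

Claude

*Autonomous unpublished manuscript*

For a consistent system of $m$ linear inequalities, an iterate of the block-iterative projection method is at most twice as far from the limit as from the feasible set. We determine how far the factor 2 can be lowered. For variable weights and relaxation parameters in a fixed interval $[\alpha,2-\alpha]$, the best factor is $2-2^{-2^{m+O(\log\log m)}}$. The upper bound follows from an estimate that involves no condition number. The lower bound comes from systems on which the method imitates Fourier–Motzkin elimination. For constant weights and a fixed relaxation parameter in $]0,2[$, the gap below 2 is at least of order $1/(m2^m)$.

KEY WORDS: Linear inequalities, block-iterative projection method, error bound, variable weights, Fourier–Motzkin elimination.

C.R. CATEGORIES: G.1.6, G.1.3.

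## 1. INTRODUCTION

Consider the half-spaces $Q_i=\{x\mid\langle a_i,x\rangle\le b_i\}$, $i\in I=\{1,\dots,m\}$, of a real Hilbert space $X$, where $\|a_i\|=1$. Let $Q$ be their intersection and $P_i$ the orthogonal projection onto $Q_i$. The block-iterative projection (BIP) algorithm of Aharoni and Censor [1] is

$$x^{k+1}=x^k+\lambda_k\sum_{i\in I}w_k(i)\,(P_ix^k-x^k).\tag{1.1}$$

The *weight functions* $w_k$ are nonnegative with sum 1, and the $\lambda_k$ are *relaxation parameters*.

Butnariu and Censor [4] call the procedure *almost simultaneous* when some subsequence of the weight functions has a positive limit. They proved that such a procedure converges to a point $x^*\in Q$ if $Q\ne\emptyset$ and the $\lambda_k$ stay in a closed subinterval of $]0,2[$. (Their assumption of finite dimension is no restriction for half-spaces.) They also estimated the distance $d(x^k,Q)$. In [4, paragraph 5.2] they asked for a bound on the error $\|x^k-x^*\|$, singling out the case of linear inequalities.

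For subspaces, optimal error bounds in terms of angles are known [7, 12]. For inequalities, Fejér monotonicity gives the now standard estimate

$$\|x^k-x^*\|\le 2\,d(x^k,Q)\tag{1.2}$$

(see [2]), which can be combined with Hoffman's bound [6]. The factor 2 is approached as $m$ grows. Indeed, a fan of $m$ half-planes carries a unit vector $x^0$ to $-\cos^m(\pi/m)\,x^0$, which gives the factor $2-O(1/m)$. In this note we ask what the best factor is for a given $m$.

Put $f_w(x)=\sum_iw(i)\|P_ix-x\|^2$. The question leads to inequalities of the form

$$\|x^n-x^k\|^2\le A\sum_{j=k}^{n-1}\lambda_jf_{w_j}(x^j),\qquad(k<n).\tag{1.3}$$

These have been studied for successive projections onto subspaces. Sakai [13] proved (1.3) for quasi-periodic orders. For arbitrary orders and $K$ subspaces of $\mathbb R^D$, Kirchheim, Kopecká and Müller [8, 9] obtained a finite constant $c(K,D)$, independent of the angles, by an extension theorem of Whitney type. The examples of Paszkiewicz [11] and of Kopecká and Müller [10] show that this constant must depend on $D$. To our knowledge, its order of growth has not been determined. The sum of the step lengths is finite for polyhedral cones [3], but it admits no bound independent of the angles.

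Let $A_m$ be the least constant for which (1.3) holds for all systems of $m$ inequalities, all weights and all $\lambda_k\in[0,2]$. For $0<\alpha\le1$, let $\gamma_m(\alpha)$ be the least number that can replace 2 in (1.2) for all consistent systems of $m$ inequalities and all almost simultaneous procedures with $\lambda_k\in[\alpha,2-\alpha]$. We prove (Theorems 3.6 and 4.3) that, for $m\ge5$ and an absolute constant $C$,

$$\tfrac1{10}\,2^{2^{m-2}/3}\le A_m\le m^{C2^m},\qquad 
\alpha\,m^{-C2^m}\le2-\gamma_m(\alpha)\le5\cdot2^{-2^{m-2}/3}.\tag{1.4}$$

Thus, for fixed $\alpha$, both $\log_2\log_2A_m$ and $\log_2\log_2\frac1{2-\gamma_m(\alpha)}$ equal $m+O(\log\log m)$. So (1.2) can be improved for every $m$, regardless of conditioning, but for ten inequalities the improvement is already smaller than $10^{-24}$. The same order of growth is obtained for $c(m,m)$ in paragraph 5.2.

The second exponential is due to the variable control that distinguishes BIP. With constant weights and a constant relaxation parameter, one exponential suffices (paragraph 5.1).

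## 2. PRELIMINARIES

2.1 If $z\in Q$, then $\langle P_ix-x,x-z\rangle\le-\|P_ix-x\|^2$. By convexity of the squared norm, this gives the familiar inequality

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\lambda_k(2-\lambda_k)f_{w_k}(x^k),\qquad(z\in Q,\ \lambda_k\ge0).\tag{2.1}$$

The letters $c$ and $C$ denote positive absolute constants whose values may change.

2.2 The two constants in (1.4) are linked as follows.

PROPOSITION *Let $Q\neq\emptyset$, $0<\alpha\le1\le A$ and $0\le\lambda_k\le2-\alpha$. Suppose that $\|x^n-x^k\|^2\le A\sum_{j\ge k}\lambda_jf_{w_j}(x^j)$ whenever $n>k$. Then $\{x^k\}$ has a limit $x^*$, and*

$$\|x^k-x^*\|\le(2-\alpha/A)\,d(x^k,Q).$$

*Proof* By (2.1) the series converges, so $\{x^k\}$ is a Cauchy sequence. Let $z$ be the point of $Q$ nearest to $x^k$, and put $d=\|x^k-z\|$ and $e=\|x^k-x^*\|$. Summing (2.1), we obtain

$$(e-d)^2\le\|x^*-z\|^2\le d^2-\alpha e^2/A.$$

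Hence $e\le2d/(1+\alpha/A)\le(2-\alpha/A)d$. ■

2.3 For a subspace $F$ of $\mathbb R^D$, we denote by $P_F$ and $\Pi_F$ the orthogonal projections onto $F$ and $F^\perp$. For a symmetric positive semidefinite operator $E$ we write $\|z\|_E=\langle Ez,z\rangle^{1/2}$. Two standard facts will be used.

a) Let $F\ne G$ be subspaces of equal dimension, and let $J=P_F-P_G$. Then $J^2$ commutes with $P_F$, and its restriction to $F$ has norm $\|J\|^2$, the squared sine of the largest principal angle. Hence $F$ contains an eigenvector for the largest eigenvalue of $J^2$.

b) Take a minimum spanning tree of a complete graph with edge lengths $\rho$. Every edge on the tree path from a vertex $F$ to a vertex $G$ has length at most $\rho(F,G)$, since otherwise an exchange of edges would shorten the tree.

## 3. AN ERROR BOUND WITHOUT CONDITION NUMBERS

3.1 We first treat linear iterations in $\mathbb R^D$. Consecutive steps will be merged into blocks, these into larger blocks, and so on. After $l$ mergers, the cost of a block controls the distance to one of boundedly many subspaces of codimension $l$.

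A *step* is a pair $(T,\beta)$, where $T$ is a linear operator on $\mathbb R^D$ and $\beta:\mathbb R^D\to[0,\infty[$ is its *cost*. Given a string of steps $(T_1,\beta_1),\dots,(T_n,\beta_n)$ and a point $x$, we put $x_1=x$ and $x_{k+1}=T_kx_k$. The *composition* of the string is the step $(T_n\cdots T_1,\beta)$ with $\beta(x)=\sum_k\beta_k(x_k)$. Composition is associative.

A *level of codimension $l$* is a quadruple $(\mathcal F,\mathcal G,N,M)$ with $N\ge2$ and $M>0$. Here $\mathcal F$ is a family of at most $N$ subspaces of codimension $l$, and $\mathcal G$ is a family of at most $N$ positive semidefinite operators. A step $(T,\beta)$ *belongs to the level* if there are $F\in\mathcal F$ and a nonnegative combination $S$ of members of $\mathcal G$ such that $E=P_FSP_F$ has norm at most $N$ and, for all $x$ and $z$,

$$\|\Pi_Fx\|^2+\|x\|_E^2\le M\beta(x),\tag{3.1}$$

$$\langle z,x-Tx\rangle^2\le M\beta(x)\,\big(\|\Pi_Fz\|^2+\|z\|_E^2\big).\tag{3.2}$$

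3.2 Consider a string of $n$ steps belonging to one level, with associated $F_k$ and $E_k$. Write $\Pi_k=\Pi_{F_k}$ and $J_k=\Pi_{k+1}-\Pi_k$, and put

$$\sigma=\sum_{k<n}\|J_k\|^2+\sum_{k\le n}\|E_k\|,\qquad R=\Pi_1+\sum_{k<n}J_k^2+\sum_{k\le n}E_k.$$

Clearly $\|R\|\le1+\sigma$. Erase the loops from the walk $F_1,\dots,F_k$. This represents $\Pi_k$ as $\Pi_1$ plus at most $N-1$ of the $J_j$, with distinct indices. Therefore

$$\|\Pi_kz\|^2\le N\|z\|_R^2.\tag{3.3}$$

Fix $x$, and put $\varepsilon_k^2=M\beta_k(x_k)$ and $\varepsilon^2=\sum_k\varepsilon_k^2=M\beta(x)$. By (3.1), $\|\Pi_kx_k\|\le\varepsilon_k$ and $\|x_k\|_{E_k}\le\varepsilon_k$. If $\|E_k\|\le1$, then (3.2) gives $\|x_{k+1}-x_k\|\le\varepsilon_k$, and so

$$\|\Pi_kx_{k+1}\|\le2\varepsilon_k.\tag{3.4}$$

If also $k<n$, it follows that $\|J_kx_{k+1}\|\le2\varepsilon_k+\varepsilon_{k+1}$.

Now $\|x\|_R$ is the norm of the vector with components $\Pi_1x$, $J_kx$ and $E_k^{1/2}x$. Compare it with the vector with components $\Pi_1x_1$, $J_kx_{k+1}$ and $E_k^{1/2}x_k$. If $\|E_k\|\le1$ for all $k<n$, the latter has norm at most $\sqrt{11}\,\varepsilon$, and we obtain

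$$\|x\|_R\le4\varepsilon+\sqrt\sigma\,\max_{k\le n}\|x_k-x\|.\tag{3.5}$$

3.3 Put $\delta=(70N^2)^{-2}$, and call the string *calm* if $\sigma\le\delta$. A calm string may be arbitrarily long.

LEMMA *For a calm string and all $x,z$,*

$$\max_{k\le n+1}\|x_k-x\|\le140N^2\varepsilon,\qquad|\langle z,x_{n+1}-x\rangle|\le140N^2\varepsilon\,\|z\|_R.$$

*Proof* Let $d=\max_{k\le n+1}\|x_k-x\|$. Choose numbers $a>\|z\|_R$ and $r>4\varepsilon+2\sqrt\delta\,d$, and put $b=r-\sqrt\delta\,d$. By (3.5), $b>\|x\|_R$. Take the distinct subspaces among $F_1,\dots,F_n$ as the vertices of a complete graph, with edge lengths given by

$$\rho(F,G)^2=\frac{\|Jz\|^2}{a^2}+\frac{\|Jx\|^2}{b^2}+\frac{\|J\|^2}{\delta},\qquad J=P_G-P_F.$$

With $\rho_k=\rho(F_k,F_{k+1})$ we have

$$\sum_{k<n}\rho_k^2\le3,\qquad\|(P_G-P_F)x_k\|\le\rho(F,G)\,r\quad(k\le n+1).\tag{3.6}$$

Choose a minimum spanning tree and root it at $F_1$. Each of its edges lies on the tree path from $F_k$ to $F_{k+1}$ for some $k$. By 2.3(b), each edge therefore has length at most $\sqrt3$.

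We transport $z$ along the tree. Put $z_{F_1}=P_{F_1}z$, and $z_G=P_Gz_F$ when $G$ is a child of $F$. The increment $z_G-z_F=(P_G-P_F)z_F$ is orthogonal to $G$. Its norm is at most $\rho(F,G)(a+\sqrt\delta\,h)$, where $h=\max_F\|z_F-z\|$. Thus

$$h\le a+2(N-1)(a+\sqrt\delta\,h),$$

which gives $h\le4Na$ and $\sqrt\delta\,h\le a$. Consequently, the increment along an edge of length $\rho$ has norm at most $2\rho a$.

Let $y$ be one of the points $x_k$, and suppose that all edges on the tree path from $F$ to $G$ have length at most $t$. By (3.6), every vertex $V$ on this path satisfies

$$\|\Pi_Vy\|\le\|\Pi_Fy\|+Ntr.\tag{3.7}$$

Each increment along the path is orthogonal to such a vertex. Hence

$$|\langle z_G-z_F,y\rangle|\le2Nta\,(\|\Pi_Fy\|+Ntr).\tag{3.8}$$

Summation by parts yields

$$\begin{aligned}\langle z,x_{n+1}-x_1\rangle={}&\sum_{k\le n}\langle z_{F_k},x_{k+1}-x_k\rangle+\sum_{k<n}\langle z_{F_{k+1}}-z_{F_k},x_{k+1}\rangle\\&+\langle z_{F_1}-z_{F_n},x_{n+1}\rangle+\langle\Pi_1z,x_{n+1}-x_1\rangle.\end{aligned}$$

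We bound the four terms in absolute value, using $4\varepsilon<r$ and $N\ge2$.

i) Since $z_{F_k}\in F_k$, (3.2) bounds the first term by
$$\sum_k\varepsilon_k\|z_{F_k}\|_{E_k}\le\varepsilon(a+\sqrt\delta\,h)\le ar/2.$$

ii) By 2.3(b), (3.4) and (3.8), the second term is at most
$$\sum_k2N\rho_ka\,(2\varepsilon_k+N\rho_kr)\le2Na(2\sqrt3\,\varepsilon+3Nr)\le7N^2ar.$$

iii) By (3.8) with $F=F_n$ and $t=\sqrt3$, the third term is at most
$$2\sqrt3Na(2\varepsilon+\sqrt3Nr)\le7N^2ar.$$

iv) By (3.7), the fourth term is at most
$$a(\|\Pi_1x_{n+1}\|+\|\Pi_1x_1\|)\le a(3\varepsilon+\sqrt3Nr).$$

The total is at most $16N^2ar$. Letting $a$ and $r$ decrease to their lower limits, we find

$$|\langle z,x_{n+1}-x\rangle|\le16N^2\|z\|_R\,(4\varepsilon+2\sqrt\delta\,d).\tag{3.9}$$

Every initial substring is calm, and its $R$, $\varepsilon$ and $d$ are no larger than those of the whole string. So (3.9) holds with any $x_k$ in place of $x_{n+1}$. Since $\|R\|\le1+\delta$, we get $d\le17N^2(4\varepsilon+2\sqrt\delta\,d)$. Thus $d\le140N^2\varepsilon$ and $\sqrt\delta\,d\le2\varepsilon$. Substitution in (3.9) completes the proof. ■

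3.4 Call a string *critical* if it is not calm, but becomes calm or empty when its last step is removed.

LEMMA *For every level $(\mathcal F,\mathcal G,N,M)$ of codimension $l<D$ there is a level $(\mathcal F',\mathcal G',2N^2,cN^{12}M)$ of codimension $l+1$ to which the compositions of all critical strings of the first level belong.*

*Proof* Let $\mathcal G'$ be the indexed family of operators

$$P_FSP_F\ \ (F\in\mathcal F,\ S\in\mathcal G),\qquad(P_F-P_G)^2\ \ (\{F,G\}\subseteq\mathcal F,\ F\neq G),\qquad\Pi_F\ \ (F\in\mathcal F).$$

It has at most $2N^2$ members. For each nonzero member $S'$ of the first two kinds, fix a subspace $F$ from its index and a unit eigenvector $v\in F$ for its largest eigenvalue. For the second kind this is possible by 2.3(a). Let $\mathcal F'$ consist of the resulting subspaces $F\cap v^\perp$.

For a critical string, $\sigma\le\delta+1+N\le2N$, so $\|R\|\le3N$. Apply Lemma 3.3 to the first $n-1$ steps, if there are any. Then (3.5) gives the first inequality below. The second follows by applying (3.2) and (3.3) to the last step:

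$$\|x\|_R\le cN^{5/2}\varepsilon,\qquad|\langle z,x_{n+1}-x\rangle|\le141N^2\varepsilon\,\|z\|_R.\tag{3.10}$$

Expand $R-\Pi_1=\sum\omega_{S'}S'$, where $\omega_{S'}\ge0$ and only members of the first two kinds whose subspaces occur in the string are used. Then $\sum\omega_{S'}\|S'\|\ge\sigma>\delta$, so some member has $\omega_{S'}\|S'\|>\delta/(2N^2)$. Let $F'=F\cap v^\perp$ be the subspace attached to it. Since $F$ is one of the $F_k$, (3.3) gives

$$\|\Pi_{F'}z\|^2=\|\Pi_Fz\|^2+\langle v,z\rangle^2\le(N+2N^2/\delta)\|z\|_R^2\le cN^6\|z\|_R^2.$$

Put $E'=P_{F'}RP_{F'}$. The operator $R$ is a nonnegative combination of members of $\mathcal G'$, and $\|E'\|\le3N\le2N^2$. Moreover, $\|z\|_R$ and $\|z\|_{E'}$ differ by at most $\sqrt{3N}\,\|\Pi_{F'}z\|$. Hence

$$\frac{\|z\|_R^2}{3N+1}\le\|\Pi_{F'}z\|^2+\|z\|_{E'}^2\le cN^7\|z\|_R^2.$$

Together with (3.10), this proves (3.1) and (3.2) for the composition, with $F'$, $E'$ and the constant $cN^{12}M$. ■

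3.5 THEOREM *Let $N\ge2$, and let $\mathcal G$ be a family of at most $N$ positive semidefinite operators on $\mathbb R^D$. Let $E_1,\dots,E_n$ be nonnegative combinations of its members, each of norm at most $N$. If $x_{k+1}=x_k-E_kx_k$, then*

$$\|x_{n+1}-x_1\|^2\le N^{C2^D}\sum_{k=1}^n\langle E_kx_k,x_k\rangle.$$

*Proof* Give the operator $\mathrm{Id}-E_k$ the cost $\beta_k(x)=\|x\|_{E_k}^2$. By the Cauchy–Schwarz inequality, these steps belong to the level $(\{\mathbb R^D\},\mathcal G,N,1)$ of codimension 0. Lemma 3.4 produces levels of codimensions $l=1,\dots,D$ with parameters

$$N_l\le(2N)^{2^l},\qquad M_l\le c^l(2N)^{12\cdot2^l}.$$

Cut the given string, from the left, into critical strings and a calm or empty remainder. The compositions of the critical strings form a string of the next level, which we cut in the same way, and so on. In codimension $D$ the only subspace is $\{0\}$, so every string is calm.

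The original string is thus divided into at most $D+1$ calm strings, at most one from each level, and their costs add up to the total cost. Lemma 3.3 and the Cauchy–Schwarz inequality give the assertion with the constant $\sum_{l=0}^D140^2N_l^4M_l\le N^{C2^D}$. ■

3.6 We now return to the BIP algorithm.

THEOREM *Let $m\ge2$. For every system of $m$ linear inequalities, consistent or not, all weight functions and all $\lambda_k\in[0,2]$, inequality (1.3) holds with $A=m^{C2^m}$. If, in addition, $Q\ne\emptyset$ and $\lambda_k\le2-\alpha$ with $0<\alpha\le1$, then $\{x^k\}$ has a limit $x^*$, and*

$$\|x^k-x^*\|\le\big(2-\alpha\,m^{-C2^m}\big)\,d(x^k,Q).$$

*Proof* We may take $k=0$ in (1.3). Put $\mu_{j,i}=\lambda_jw_j(i)$ if $x^j\notin Q_i$, and $\mu_{j,i}=0$ otherwise. Then

$$x^{j+1}=x^j-\sum_i\mu_{j,i}(\langle a_i,x^j\rangle-b_i)a_i,\qquad\lambda_jf_{w_j}(x^j)=\sum_i\mu_{j,i}(\langle a_i,x^j\rangle-b_i)^2.$$

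Keep the numbers $\mu_{j,i}$ fixed. For $s>0$, put $\tilde a_i=(a_i,-sb_i)\in X\times\mathbb R$ and consider the linear iteration

$$\tilde x^0=(x^0,1/s),\qquad\tilde x^{j+1}=\tilde x^j-\sum_i\mu_{j,i}\langle\tilde a_i,\tilde x^j\rangle\tilde a_i.$$

It changes only the component in the span of the $\tilde a_i$, whose dimension is at most $m$. For small $s$, Theorem 3.5 applies with $N=m+2$.

Write $\tilde x^j=(y^j,t_j)$. Induction on $j$ shows that $y^j\to x^j$ and $st_j\to1$ as $s\to0$. Passing to the limit gives (1.3), after adjusting $C$. The last assertion follows from Proposition 2.2. ■

## 4. SHARPNESS OF THE BOUND

4.1 Fourier–Motzkin elimination removes a variable by adding pairs of inequalities in which it has opposite coefficients. Each round can roughly square the number of inequalities [14]. Most of the new inequalities are redundant, but they become useful here because their projections can be imitated.

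Paszkiewicz [11] and Kopecká and Müller [10] obtained new projections from long products acting at widely separated scales. We use that idea recursively, once for each round of elimination. Below, a *word* is a finite composition of projections onto half-spaces of a given system.

4.2 LEMMA *Let $\mathcal S$ be a finite system of homogeneous linear inequalities in $(x,y)\in\mathbb R^D\times\mathbb R$, and let $\mathcal S(s)$ be obtained by substituting $y/s$ for $y$. Let $\bar{\mathcal S}$ be a system in $x$ alone. Assume that each of its members is a positive combination of two members of $\mathcal S$ having nonzero coefficients of $y$.*

*Suppose that a word of $\bar{\mathcal S}$ takes $x$ to $x'$, and let $\eta>0$. Then, for all sufficiently small $s>0$, some word of $\mathcal S(s)$ takes $(x,0)$ to within $\eta$ of $(x',0)$.*

*Proof* Words are nonexpansive, so the errors made in imitating the individual projections at most add up. It therefore suffices to treat one projection, onto a half-space that does not contain $x$. After multiplication by positive numbers, the two relevant members of $\mathcal S(s)$ are

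$$s\langle a^+,x\rangle+y\le0,\qquad s\langle a^-,x\rangle-y\le0.\tag{4.1}$$

Here $b=a^++a^-$ is the outer normal of the given half-space, and $\langle b,x\rangle>0$ at the given point $x$.

The point $(x,0)$ violates one of the inequalities (4.1). Project onto the corresponding half-space. This changes $x$ by $O(s^2)$, so for small $s$ the sum of the two left-hand sides stays positive. The new point therefore violates the other inequality.

For small $s$ the normals $(sa^+,1)$ and $(sa^-,-1)$ have a negative inner product. Hence each further projection onto the violated half-space again makes the other inequality violated. We are thus projecting alternately onto the two boundary hyperplanes. The iterates converge to the projection of $(x,0)$ onto their intersection

$$\{(\xi,s\langle a^-,\xi\rangle)\mid\langle b,\xi\rangle=0\}.$$

As $s\to0$, this subspace tends to $b^\perp\times\{0\}$, and the projection tends to $(x',0)$. For each small $s$, a sufficiently long finite alternation is the required word. ■

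4.3 THEOREM *Let $m\ge5$ and $\Delta=5\cdot2^{-2^{m-2}/3}$. There exist a homogeneous system of $m$ linear inequalities in $\mathbb R^m$ with $\mathrm{Int}(Q)\ne\emptyset$, a unit vector $x^0$, and positive weight functions, identically $1/m$ for large $k$, such that the BIP procedure with $\lambda_k=1$ satisfies*

$$\|x^0-x^*\|\ge2-\Delta\ge(2-\Delta)\,d(x^0,Q),\qquad\sum_{k=0}^\infty f_{w_k}(x^k)\le2\Delta.$$

*In particular, $\gamma_m(\alpha)\ge2-\Delta$ and $A_m\ge1/(2\Delta)$.*

*Proof* Put $p=m-3$, $\omega_j=2^{2^j}$, $N=\omega_p$ and $L=N^{1/3}$. Then $N\ge16$ and $\Delta=5N^{-2/3}<1$. In the $m$ variables $u,v,y_{p-1},\dots,y_0,h$, consider the $m$ inequalities

$$\begin{aligned}\tau v-h&\le0,&&(\tau=\pm L),\\ h-u+\sum_{j=0}^{p-1}(-\omega_j)^{-i}y_j&\le0,&&(i=0,\dots,p).\end{aligned}\tag{4.2}$$

They hold strictly at $u=1$, $h=1/2$, with all other variables zero. The required system will be (4.2) with the variables $y_j$ and $h$ rescaled.

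*Step 1: Elimination.* Let $\mathcal T_l$ consist of $\omega_l$ equally spaced points of $[-L,L]$, including both endpoints. For $0\le l\le p$, let $\mathcal S_l$ be the system

$$\tau v-u+\sum_{j=l}^{p-1}c_{l,j}(-\omega_j)^{-i}y_j\le0,\qquad(\tau\in\mathcal T_l,\ 0\le i\le p-l),$$

where

$$c_{l,j}=\prod_{r=0}^{l-1}\frac{1-\omega_r/\omega_j}{1+\omega_r}\ne0\qquad(j\ge l).$$

Each member of $\mathcal S_0$ is the sum of two members of (4.2) in which $h$ cancels.

Combine the members $(\tau,i)$ and $(\tau',i+1)$ of $\mathcal S_l$ with the weights $1/(1+\omega_l)$ and $\omega_l/(1+\omega_l)$. The variable $y_l$ cancels, and for $j>l$ the coefficient of $y_j$ becomes $c_{l+1,j}(-\omega_j)^{-i}$. If

$$\tau=-L+\frac{2L\,t}{\omega_l-1},\qquad\tau'=-L+\frac{2L\,t'}{\omega_l-1},\qquad t,t'\in\{0,\dots,\omega_l-1\},$$

then the coefficient of $v$ becomes

$$-L+\frac{2L\,(t+\omega_lt')}{\omega_l^2-1}.$$

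Since $\omega_{l+1}=\omega_l^2$, these numbers run through all of $\mathcal T_{l+1}$. Thus $\mathcal S_{l+1}$ arises from $\mathcal S_l$ in the way required by Lemma 4.2.

*Step 2: A half turn in the plane.* The system $\mathcal S_p$ consists of the $N$ half-planes $u\ge\tau v$, $\tau\in\mathcal T_p$. Start at $(u,v)=(-1,0)$ and project onto them in order of increasing $\tau$. Each projection lands on a positive multiple of $(\tau,1)$.

The first projection turns the point through $\theta_0=\arctan(1/L)$. The others turn it through angles $\theta_j\le2L/(N-1)<1$ whose sum is less than $\pi$. Each multiplies the norm by the cosine of its angle. The final point $\bar q=(\bar u,\bar v)$ therefore has $\bar u=L\bar v>0$ and

$$\bar u=\cos^2\theta_0\prod_{j\ge1}\cos\theta_j\ge1-\frac1{L^2}-\frac{\pi L}{N-1}>1-\Delta.\tag{4.3}$$

*Step 3: Lifting.* Let $\eta>0$. Apply Lemma 4.2 successively to restore $y_{p-1},\dots,y_0$ and finally $h$. At each stage we have a finite word. Rescaling the variables already restored does not affect the relations of Step 1. We obtain a rescaled system (4.2) and a word of it that takes $x^0=(-1,0,\dots,0)$ to within $\eta$ of $(\bar q,0,\dots,0)$.

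We may take the scale $s$ of the variable $h$ to be smaller than $\eta$. The point $q=(\bar u,\bar v,0,\dots,0,s\bar u)$ satisfies the rescaled system, and the word ends within $2\eta$ of it.

The word is an initial segment of a BIP procedure with $\lambda_k=1$. By continuity, its finitely many weight functions can be made positive while the endpoint stays within $3\eta$ of $q$. Continue with equal weights. The procedure is almost simultaneous, so it converges to some $x^*\in Q$ by [4, Theorem 4.4]. By (2.1), $\|x^*-q\|\le3\eta$.

For small $\eta$, (4.3) shows that the first coordinate of $x^*$ exceeds $1-\Delta$. Hence $\|x^0-x^*\|\ge2-\Delta$. Since $0\in Q$, we have $d(x^0,Q)\le1$, and (2.1) gives

$$\sum_kf_{w_k}(x^k)\le1-\|x^*\|^2\le2\Delta.\qquad\blacksquare$$

Theorems 3.6 and 4.3 together prove (1.4).

4.4 The choice $\lambda_k=1$ is not essential. Let any sequence $\lambda_k\in[\alpha,2-\alpha]$ be prescribed, and add the inequality $u\le2$. It is never violated, since the iterates stay in the unit ball.

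Give the weight $\min\{1,1/\lambda_k\}$ to a chosen inequality and the remaining weight to the added one. The step is then a projection with relaxation parameter $\min\{\lambda_k,1\}\ge\alpha$, and repeating it approximates the exact projection. So the word of Step 3 can be approximated as closely as desired. Consequently, the factor $2-\Delta$ is reached with $m+1$ inequalities for every such sequence of relaxation parameters.

## 5. PRACTICAL CONSIDERATIONS

5.1 A simultaneous procedure with constant parameters obeys a much smaller bound, which even controls the length of its path. The proof counts the time scales set by eigenvalues, an idea used for quadratic functions in [5].

PROPOSITION *Let $Q\ne\emptyset$, $w_k=w$ and $\lambda_k=\lambda\in\,]0,2[$. Then*

$$\Big(\sum_{k=0}^\infty\|x^{k+1}-x^k\|\Big)^2\le\frac{C\,m2^m}{(2-\lambda)^2}\sum_{k=0}^\infty\lambda f_w(x^k).\tag{5.1}$$

*Consequently, (1.2) holds with the factor $2-c(2-\lambda)^3/(m2^m)$.*

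*Proof* Put $\mu_i=\lambda w(i)$ and $r_{k,i}=\max\{0,\langle a_i,x^k\rangle-b_i\}$. Let

$$g_k=x^k-x^{k+1}=\sum_i\mu_ir_{k,i}a_i,\qquad\phi_k=\tfrac12\sum_i\mu_ir_{k,i}^2,\qquad V_k=\sum_i\mu_i(r_{k,i}-r_{k+1,i})^2.$$

By (2.1), $B=\sum_k\phi_k$ is finite. We have $\langle g_k-g_{k+1},g_k\rangle\ge V_k$ and $\|g_k-g_{k+1}\|^2\le\lambda V_k$. Also, $g_k$ is the gradient at $x^k$ of $\lambda f_w/2$, and this gradient is $\lambda$-Lipschitz. Therefore

$$\|g_k\|^2-\|g_{k+1}\|^2\ge(2-\lambda)V_k,\qquad\phi_k-\phi_{k+1}\ge\tfrac12(2-\lambda)\|g_k\|^2.$$

Two summations by parts give

$$\sum_k(k+1)^2V_k\le\frac1{2-\lambda}\sum_k(2k+1)\|g_k\|^2\le\frac{4B}{(2-\lambda)^2}.\tag{5.2}$$

For $S\subseteq I$, let $H_S=\sum_{i\in S}\mu_i\langle a_i,\cdot\rangle a_i$. These operators have at most $m2^{m-1}$ nonzero eigenvalues $\theta$ in all. Hence the function $\psi(t)=\sum_\theta\theta/(1+t^2\theta^2)$ satisfies

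$$\sum_{t=1}^\infty\psi(t)\le\pi m2^{m-2}.$$

Now let $S$ be the set of inequalities violated at both $x^k$ and $x^{k+1}$, and put $g_k'=\sum_{i\in S}\mu_ir_{k,i}a_i$. Then $\|g_k-g_k'\|^2\le2V_k$ and $\|g_k\|_{H_S}^2\le V_k$. Since $\|H_S\|\le2$, it follows that $\|g_k'\|_{H_S}^2\le9V_k$.

The vector $g_k'$ lies in the range of $H_S$, and $\langle H_S^\dagger g_k',g_k'\rangle\le2\phi_k$, where $H_S^\dagger$ is the pseudoinverse. Expanding $g_k'$ in eigenvectors, we obtain

$$\|g_k'\|^2\le\psi(k+1)\,\big(2\phi_k+9(k+1)^2V_k\big).$$

The Cauchy–Schwarz inequality and (5.2) now bound both $\sum_k\|g_k'\|$ and $\sum_k\sqrt{2V_k}$ by $C\sqrt{m2^mB}/(2-\lambda)$. This proves (5.1). The last assertion follows by applying (5.1) from each index $k$ onward and using Proposition 2.2 with $\alpha=(2-\lambda)/2$. ■

5.2 Let $c(K,D)$ be the least constant such that

$$\|x-Wx\|^2\le c(K,D)\,(\|x\|^2-\|Wx\|^2)$$

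for all $x$ and all finite products $W$ of orthogonal projections onto any $K$ subspaces of $\mathbb R^D$. Theorem 3.5, applied to the complementary projections, gives $c(K,D)\le K^{C2^D}$ for $K\ge2$.

In the word constructed in Step 3 of Theorem 4.3, every projection that moves the point acts as the projection onto a boundary hyperplane. Hence $c(m,m)\ge\frac1{10}2^{2^{m-2}/3}$ for $m\ge5$. Together these bounds give

$$\log_2\log_2c(m,m)=m+O(\log\log m).$$

5.3 Theorem 3.6 limits the oscillations of a BIP sequence, whatever the conditioning of the system. Suppose that $Q\ne\emptyset$ and $0\le\lambda_k\le2-\alpha$. By (1.3) and (2.1), the iterate can be displaced by at least $\varepsilon$ on at most $A_m\,d^2(x^0,Q)/(\alpha\varepsilon^2)$ nonoverlapping time intervals.

For stopping rules, Theorem 4.3 shows that the factor 2 in (1.2) cannot be usefully lowered on the basis of $m$ and the relaxation parameters alone, except for very small $m$. Our examples use widely separated scales and very long runs, so they say nothing about well-conditioned systems.

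Two questions remain open. We do not know whether the term $O(\log\log m)$ can be replaced by $O(1)$, or whether the order $m2^m$ in Proposition 5.1 is attained.
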